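# Inverse-Free RNNs: Optimal Settling Time and Tracking Error for Strongly Convex Programs with Moving Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroing neural networks solve time-variant quadratic programs (QPs) through an implicit equation, which leaves the matrix inversion to an instantaneous feedback loop. This paper determines what can be achieved when each pass through the data takes one tick of time. The objective is smooth and strongly convex, has condition number at most $\kappa$, and may change arbitrarily. The constraint matrix has full row rank, has singular values in $[1/\chi,1]$, and moves by at most $\nu$ per tick in operator norm. We consider deterministic networks that use gradients, matrix–vector products and their forward time differences. In the worst case over the dimension, and for $\kappa$ above an absolute constant, the optimal time constant is of order
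$$
\Theta=\kappa+\sqrt\kappa\,\chi+\chi^2\min\{1,\ \kappa^{1/4}\nu^{1/2}+\chi^2\nu^2\}.
$$
In a suitably weighted norm, the optimal tracking error is of order $\Theta$ times the speed of the primal–dual solution. An explicit network with drift compensation attains both bounds, and the lower bounds already hold for QPs. Without the time differences, and for $\kappa\ge2$, dimension-free exponential convergence is possible if and only if $\nu\chi<\sqrt2$.

## 1. Introduction

Recurrent neural networks (RNNs) are used to solve equations and optimization problems whose data change during the computation. A zeroing neural network (ZNN) prescribes the dynamics of the residual and uses the time derivatives of the data to enforce them [2]. Sun, Li and Wang [1] organized this design as an error recurrence system (ERS), consisting of a rectifying action and a compensation term. They obtained fixed-time convergence for time-variant QPs with equality constraints.

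A stated purpose of such designs is to avoid inverting the Karush–Kuhn–Tucker matrix $M(t)$. The neuron equation of [1] has the form $\dot z=(I-M)\dot z+\cdots$, so the inversion is carried out by an algebraic loop. If one pass around this loop takes one tick, the loop becomes an iteration with matrix $I-M$. This iteration is unstable whenever there is a constraint, because $M$ then has a negative eigenvalue. It is therefore natural to ask how fast any network can settle, and how closely it can track, once the time of a pass is counted.

For time-invariant problems the answer is known. Let $\kappa$ and $\chi$ be the condition numbers of the objective and of the constraint matrix. First-order methods need of order $\sqrt\kappa\,\chi\log(1/\varepsilon)$ matrix–vector products, and this many suffice [6,7]. The optimal methods apply a Chebyshev polynomial of the constraint matrix, which presupposes that the matrix stays fixed.

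For time-variant problems, many algorithms have tracking guarantees [9], but few limits are known. For unconstrained problems whose minimizer moves by $\sigma$ per step, Madden, Becker and Dall'Anese [10] proved a lower bound of order $\sqrt\kappa\,\sigma$. They matched it with a method that can keep querying an old objective. Decentralized optimization over changing graphs is studied in [11,12]; there the feasible set does not move. Chebyshev iterations with a slowly varying or perturbed positive semidefinite matrix are analysed in [13,14]. For periodic bilinear games, the extragradient method converges while the optimistic method can diverge [15]. These works do not determine the cost of a moving feasible set.

In this paper, that cost is determined up to absolute constants, as a function of both condition numbers and of the speed of the constraint matrix. The result concerns deterministic networks, in the worst case over the dimension, with $\kappa$ above an absolute constant. We also find the exact speed at which derivative information, the distinguishing ingredient of ZNNs, becomes necessary for dimension-free exponential convergence.

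Several tools are borrowed:

- momentum [5] and its reading as feedback control [3];
- the extragradient step [16] and restarted averaging [17];
- Chebyshev preconditioning [6];
- a least-squares correction of the multiplier [8];
- chain instances with a resisting oracle [4,5].

The additional ingredients are a compensation that cancels the effect of the moving matrix on the momentum energy, and hard instances in which the objective conceals the motion of the constraints.

## 2. Inverse-free RNNs as systems with error recurrence

Let us consider, for $k=0,1,2,\dots$, the program
$$
\min_{x\in\mathbb R^n} f_k(x)\quad\text{s.t.}\quad A_kx=b_k. \tag{1}
$$
Norms are Euclidean norms and the induced operator norms. For $\kappa,\chi\ge1$ and $\nu\ge0$, the class $\mathcal P(\kappa,\chi,\nu)$ consists of all sequences (1), in all finite dimensions, such that each $f_k$ is $1/\kappa$-strongly convex with 1-Lipschitz gradient and
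$$
\chi^{-1}\|\lambda\|\le\|A_k^T\lambda\|\le\|\lambda\|\quad\text{for all }\lambda,\qquad \|A_{k+1}-A_k\|\le\nu .
$$
The problem is a QP if $f_k(x)=\frac12x^TG_kx+c_k^Tx$. As in [1], the unknown is the pair $z_k^*=(x_k^*,\lambda_k^*)$ satisfying
$$
\nabla f_k(x_k^*)+A_k^T\lambda_k^*=0,\qquad A_kx_k^*=b_k .
$$
For a weight $\rho>0$, write $\|z\|_\rho^2=\rho^2\|x\|^2+\|\lambda\|^2$.

A *network of width $p$* is a deterministic rule, defined in every dimension, that operates as follows. At tick $k$ it uses the answers from earlier ticks to produce an output $z_k=(x_k,\lambda_k)$ and $p$ query pairs $(x,\lambda)$. For each pair it then receives
$$
\nabla f_j(x),\qquad A_jx,\qquad A_j^T\lambda,\qquad b_j,\qquad\text{for } j=k \text{ and } j=k+1. \tag{2}
$$
Access to $j=k+1$ supplies the forward differences of the data, which are the sampled form of the derivatives used by a ZNN. A network is *derivative-free* if it receives only $j=k$.

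The width does not depend on the dimension. Memory and computation between ticks are unrestricted, so power, power-exponential and signum actions are all allowed.

Two problems are posed.

**Convergence Problem (CP).** When the data move but the solution is constant, make the error decay as fast as possible.

**Tracking Problem (TP).** When
$$
\|z_{k+1}^*-z_k^*\|_\rho\le\sigma\quad\text{for all }k, \tag{3}
$$
keep the error as small as possible.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and
$$
\Theta=\kappa+\sqrt\kappa\,\chi+\chi^2\min\{1,\ \kappa^{1/4}\nu^{1/2}+\chi^2\nu^2\}. \tag{4}
$$

**Theorem 1.** *There is an absolute constant $\kappa_0$ such that the following hold for all $\kappa,\chi\ge1$ and $\nu\ge0$.*

*i) Let $\rho=\Theta/\kappa$. There is a network of width 3, depending only on $\kappa,\chi,\nu$ and storing a bounded number of vectors, such that on every problem in $\mathcal P(\kappa,\chi,\nu)$ satisfying (3),*
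$$
\|z_k-z_k^*\|_\rho\le C\chi\,e^{-ck/\Theta}\|z_0^*\|_\rho+C\Theta\sigma\qquad(k\ge0).
$$

*ii) Let $\kappa\ge\kappa_0$. For every network of any width and every $K$, there is a QP in $\mathcal P(\kappa,\chi,\nu)$ with a constant solution and $x^*\ne0$ on which*
$$
\|x_K-x^*\|\ge c\,e^{-CK/\Theta}\|x^*\|,\qquad \|\lambda_K-\lambda^*\|\ge c\,e^{-CK/\Theta}\|\lambda^*\| .
$$

*iii) Let $\kappa\ge\kappa_0$. For every network of any width and all $\rho,\sigma>0$, there is a QP in $\mathcal P(\kappa,\chi,\nu)$ satisfying (3), with $z_0^*=0$, on which $\|z_K-z_K^*\|_\rho\ge c\,\Theta\sigma$ for some $K$.*

Thus, for $\kappa\ge\kappa_0$ and $\rho=\Theta/\kappa$, the optimal time to reach relative accuracy $\varepsilon\le c/\chi$ in the CP is of order $\Theta\log(1/\varepsilon)$. The optimal error in the TP is of order $\Theta\sigma$. In particular, no rectifying action gives exact settling within a time independent of the dimension.

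If $\kappa\ge\chi^2$, then $\Theta$ is of order $\kappa$. Otherwise there are four regimes, listed in Table 1. In the first, the time-invariant optimum is retained although the objective changes arbitrarily.

**Table 1.** Order of $\Theta$ for $\kappa\le\chi^2$.

| Speed of the constraint matrix | Order of $\Theta$ |
|---|---|
| $\nu\le\kappa^{1/2}\chi^{-2}$ | $\kappa^{1/2}\chi$ |
| $\kappa^{1/2}\chi^{-2}\le\nu\le\kappa^{1/6}\chi^{-4/3}$ | $\kappa^{1/4}\chi^2\nu^{1/2}$ |
| $\kappa^{1/6}\chi^{-4/3}\le\nu\le\chi^{-1}$ | $\chi^4\nu^2$ |
| $\nu\ge\chi^{-1}$ | $\chi^2$ |

The design has two steps.

i. Design an ERS that tracks the multiplier from noisy readings of $A_k^T\lambda_k^*$ (Section 3).

ii. Design a primal–dual loop that supplies such readings with a small total noise energy (Section 4).

Ticks $2i$ and $2i+1$ both give access to the data of index $2i+1$. Using only these data doubles $\nu$ and $\sigma$, and changes $\Theta$ by a factor of at most 4. The shift of index adds at most $C\chi\sigma\le C\Theta\sigma$ to the bound in i). In Sections 3 and 4 we may therefore assume that each index $k$, now called a *stage*, allows two successive rounds of queries to $(f_k,A_k,b_k)$.

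## 3. ERS design for the multiplier

### 3.1. Momentum with drift compensation

Let matrices $B_j$ and targets $\lambda_j^\circ$ satisfy
$$
\varsigma\|y\|\le\|B_jy\|\le\|y\|\quad\text{for all }y,\qquad \|B_{j+1}-B_j\|\le\delta,\qquad \|\lambda^\circ_{j+1}-\lambda^\circ_j\|\le\bar\sigma, \tag{5}
$$
where $\varsigma>0$. The state is $(\hat\lambda_j,v_j)$, and we write $y_j=\hat\lambda_j-\lambda_j^\circ$. At step $j$ the system reads an error signal $e_j$ and evaluates approximate transposed products $P_j$, with
$$
\begin{aligned}
&e_j=B_j(y_j+v_j)+\xi_j,\qquad \|\xi_j\|\le\delta\|y_j+v_j\|+\omega_j,\\
&\|P_j(e)-B_j^Te\|\le\delta\|B_j^Te\| .
\end{aligned}\tag{6}
$$
For a real parameter $T\ge2$, put $a=T^2-T/2$. Choose the rectifying action and the compensation as
$$
r_j=-\tfrac12P_j(e_j),\qquad s_j=-a\,[P_j(e_{j-1})-P_{j-1}(e_{j-1})], \tag{7}
$$
and update the state by
$$
\hat\lambda_{j+1}=\hat\lambda_j+v_j+r_j,\qquad Tv_{j+1}=(T-1)(v_j+r_j)+s_j. \tag{8}
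$$
Initially $\hat\lambda_0=v_0=0$, and we set $e_{-1}=0$, $s_0=0$ and $B_{-1}=B_0$. Without $s_j$, this is Nesterov's method for least squares.

**Lemma 1.** *There is an absolute $\epsilon\in(0,1]$ with the following property. Suppose that $\varsigma^2T^3\le1$ and $\delta^2T\le\epsilon^2\varsigma^2$, and put $\beta=\varsigma^2T$. Then there are numbers $U_j\ge\|y_j\|^2$ with $U_0\le CT^2\|y_0\|^2$ and*
$$
U_{j+1}\le(1-c\beta)U_j+CT^2\omega_j^2+C\bar\sigma^2/\beta .
$$

**Proof.** Until the last step, no constant depends on $\epsilon$. We omit the index $j$ and write
$$
p=Tv,\qquad H=B^TB,\qquad E=B_j-B_{j-1},\qquad \eta=\lambda^\circ_{j+1}-\lambda^\circ_j .
$$
Define
$$
\begin{aligned}
V_B(y,p)&=\tfrac12\|y+p\|^2+\tfrac12\|p\|^2+\tfrac a2\|By\|^2,\\
\Delta^2&=T\|By\|^2+T\|v\|^2+T^2\|Bv\|^2+T^2\|Hy\|^2,\\
\ell&=T\|e_{j-1}-By\|,\\
S&=\Delta+\ell+\epsilon^{-1}(T\omega+\bar\sigma/\sqrt\beta),
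\end{aligned}
$$
and let $R=\|y\|+\|p\|$. The hypotheses give $T\le\beta^{-1/2}$ and $T\delta\le\epsilon\sqrt\beta$. Consequently,
$$
R\le2\Delta/\sqrt\beta,\qquad T\delta R\le2\epsilon\Delta,\qquad T^2\delta\le\epsilon,\qquad T\bar\sigma\le\epsilon S. \tag{9}
$$

*The ideal step.* Put $g=H(y+v)$, $d=v-g/2$, $y'=y+d$ and $p'=(T-1)d$. When the squares are expanded, the terms in $\langle g,v\rangle$ cancel by the choice of $a$, and
$$
\begin{aligned}
V_B(y',p')-V_B(y,p)={}&-\tfrac T2\|B(y+v)\|^2-\tfrac{2T-1}2\|d\|^2-\tfrac a2\|Bv\|^2\\
&-\big(\tfrac a2-\tfrac{T^2}4\big)\|g\|^2+\tfrac a8\|Bg\|^2 .
\end{aligned}
$$
Since $a\ge3T^2/4$, the second line is at most $-T^2\|g\|^2/32$. Using $v=d+g/2$ and $Hy=g-B^TBv$, we obtain
$$
V_B(y',p')\le V_B(y,p)-c_0\Delta^2 \tag{10}
$$
for an absolute $c_0>0$. Also, each of
$$
T\|g\|,\quad T\|Hy'\|,\quad \|y'-y\|,\quad \|p'-p\|
$$
is at most $2\Delta$, and $\|B(y+2p)\|\le3\Delta$.

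*The rectifying action.* By (6) and (9), $T\|\xi\|\le3\epsilon S$. Hence $r=-g/2+\zeta$, where $T\zeta=-\frac T2B^T\xi+O(\delta S)$. It follows that
$$
T\|\zeta\|\le C\epsilon S,\qquad |\langle y+2p,T\zeta\rangle|\le C\Delta\,T\|\xi\|+C\delta RS\le C\epsilon S^2. \tag{11}
$$

*The compensation.* The definition of $\ell$ gives $\|e_{j-1}\|\le S$ and $\|B_j^Te_{j-1}\|\le S/T$. Therefore $\|B_{j-1}^Te_{j-1}\|\le2S/T$. By (6) and (7),
$$
s=-aE^TBy+O(T\delta S).
$$
Since $\|p\|\,\|By\|\le\Delta^2$, (9) yields
$$
\|s\|\le C\epsilon S,\qquad \langle y+2p,s\rangle=-a\langle Ey,By\rangle+O(\epsilon S^2). \tag{12}
$$
The leading term in (12) cancels the energy added by the change of matrix, because
$$
V_{B_j}(y,p)-V_{B_{j-1}}(y,p)=\tfrac a2\big(\|By\|^2-\|By-Ey\|^2\big)\le a\langle Ey,By\rangle . \tag{13}
$$

*The actual step.* With $w=T\zeta+s$, we have $y_{j+1}=y'+\zeta-\eta$ and $p_{j+1}=p'+w-\zeta$. Thus
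$$
\begin{aligned}
V_B(y_{j+1},p_{j+1})-V_B(y',p')={}&\langle y'+2p',w\rangle-\langle y'+p',\eta\rangle-\langle p',\zeta\rangle\\
&+a\langle Hy',\zeta-\eta\rangle+O(\epsilon^2S^2)\\
={}&\langle y+2p,w\rangle+O(\epsilon S^2).
\end{aligned}
$$
Here we used $\|y'+p'\|\le C\Delta/\sqrt\beta$ and $\|p'\|\le C\sqrt T\Delta$. Put $V_j=V_{B_{j-1}}(y_j,p_j)$. Combining this estimate with (10)–(13) gives
$$
V_{j+1}\le V_j-c_0\Delta^2+C\epsilon S^2 .
$$
Moreover,
$$
e_j-B_{j+1}y_{j+1}=\xi-(B_{j+1}-B_j)(y+v)-B_{j+1}(r-\eta),
$$
so $\ell_{j+1}\le\Delta+C\epsilon S$.

Set $U_j=4V_j+c_0\ell_j^2$, and fix $\epsilon$ sufficiently small. Then
$$
U_{j+1}\le U_j-\tfrac{c_0}2(\Delta^2+\ell^2)+CT^2\omega^2+C\bar\sigma^2/\beta .
$$
By (9), $V_j\le C\Delta^2/\beta$, which gives the stated recursion. Finally, $4V_j\ge\|y_j\|^2$, and the bound on $U_0$ follows from the initial values. ∎

### 3.2. Polynomial blocks

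Lemma 1 amplifies the noise energy by $T^2$. To reduce this factor, one step will be spread over many stages. The next lemma permits this although the matrix moves in the meantime.

Fix an integer $L\ge1$. Given a vector $g$ and symmetric matrices $M^{(1)},\dots,M^{(2L-2)}$, compute
$$
\begin{aligned}
&w_0=0,\qquad w_1=g/2,\qquad w_{i+1}=M^{(i)}w_i-w_{i-1}+\cos(i\pi/2)\,g,\\
&\mathcal Qg=\frac12\sum_{l=1}^L\frac{(-1)^{l-1}}{2l-1}\,w_{2l-1}.
\end{aligned}\tag{14}
$$
The map $\mathcal Q$ is linear. If every $M^{(i)}$ equals $M$, then $\mathcal Q=Q(M)$ for a polynomial $Q$. Put $h(m)=mQ(m)$.

**Lemma 2.** *The polynomial $h$ is odd, and for $0\le m\le1$,*
$$
c\min\{1,Lm\}\le h(m)\le\min\{1,Lm\}.
$$
*For symmetric matrices $M,M'$ of norm at most 1,*
$$
\|h(M')-h(M)\|\le CL\|M'-M\|.
$$
*If also $\|M^{(i)}-M\|\le\delta_0$ for all $i$, and $L\delta_0\le c$, then*
$$
\|\mathcal Qg-Q(M)g\|\le CL\delta_0\|Q(M)g\|. \tag{15}
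$$

**Proof.** Let $\mathsf T_i$ and $\mathsf U_i$ be the Chebyshev polynomials of the first and second kind. For a constant matrix, (14) gives $w_i=q_i(M)g$, where $mq_i(m)=\mathsf T_i(m/2)-\mathsf T_i(0)$. Write $m=2\sin\phi$ with $|\phi|\le\pi/6$, so that $|\phi|\le|m|\le2|\phi|$. Then
$$
h(m)=\frac12\sum_{l=1}^L\frac{\sin(2l-1)\phi}{2l-1}=\frac14\int_0^\phi\frac{\sin2Lt}{\sin t}\,dt .
$$
The integrand is bounded by $2L$, and its arches have alternating signs and decreasing areas. This gives the upper bound on $h$.

For $0\le\phi\le\pi/(2L)$, the integral is at least $\int_0^{2L\phi}t^{-1}\sin t\,dt\ge cL\phi$. For larger $\phi$, the first arch has area greater than $1.8$. The part of the second arch in $[0,\pi/6]$ has area at most $2/3$, since $\sin t\ge3t/\pi$ there. This gives the lower bound.

The propagators of the recursion $X_{i+1}=MX_i-X_{i-1}$ are the matrices $\mathsf U_i(M/2)$, whose norms are at most $2/\sqrt3$. Variation of constants gives
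$$
\|\mathsf T_i(M'/2)-\mathsf T_i(M/2)\|\le Ci\|M'-M\|.
$$
Summing with the weights in (14) proves the Lipschitz bound.

Finally, $|mq_i(m)|\le\min\{2,i|\phi|\}\le C|h(m)|$ for $i\le2L$. Hence $\|q_i(M)g\|\le C\|Q(M)g\|$. Variation of constants in (14) gives
$$
\max_i\|w_i-q_i(M)g\|\le CL\delta_0\max_i\|w_i\| .
$$
For small $L\delta_0$, the left side is therefore at most $CL\delta_0\|Q(M)g\|$, and $\max_i\|w_i\|\le C\|Q(M)g\|$. Applying variation of constants once more gives
$$
\|w_i-q_i(M)g\|\le Ci\,\delta_0\|Q(M)g\|.
$$
Summing with the weights in (14) proves (15). ∎

### 3.3. The multiplier network

**Lemma 3.** *Suppose that $\|\lambda^*_{k+1}-\lambda_k^*\|\le\sigma$, and that a vector $g_k=-A_k^T\lambda_k^*+n_k$ is supplied in the first round of each stage. There are an integer $d\le5\Theta$ and a network of width 2 whose estimates $\hat\lambda_j$ at the stages $jd$ satisfy $\|\hat\lambda_j-\lambda_{jd}^*\|^2\le U_j$, where $U_0\le C\chi^2\|\lambda_0^*\|^2$ and*
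$$
U_{j+1}\le\Big(1-\frac{cd}\Theta\Big)U_j+\frac{C\Theta}\kappa\sum_{k=jd}^{jd+d-1}\|n_k\|^2+Cd\,\Theta\sigma^2. \tag{16}
$$

**Proof.** Put $\theta=c_1\chi^2/\Theta$, where $c_1$ is a small absolute constant.

i) Suppose that $\theta<2$, so that $\chi^2\le C\Theta$. Take $d=1$, $\hat\lambda_0=0$ and
$$
\hat\lambda_{k+1}=\hat\lambda_k-A_k(A_k^T\hat\lambda_k+g_k).
$$
With $y=\hat\lambda_k-\lambda_k^*$, we have
$$
\|\hat\lambda_{k+1}-\lambda_k^*\|^2\le\|y\|^2-\|A_k^Ty\|^2+\|n_k\|^2 .
$$
By Young's inequality, $U_k=\|\hat\lambda_k-\lambda_k^*\|^2$ satisfies
$$
U_{k+1}\le\big(1-\tfrac1{2\chi^2}\big)U_k+2\|n_k\|^2+3\chi^2\sigma^2.
$$
Since $\Theta\ge\kappa$, this implies (16).

ii) Suppose that $\theta\ge2$. Then $\Theta<\chi^2$, so the minimum in (4) is its second entry. Hence
$$
\theta^2\kappa\le c_1^2\chi^2,\qquad \theta^4\kappa\nu^2\le c_1^4,\qquad \theta\chi^2\nu^2\le c_1. \tag{17}
$$
Choose
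$$
L=\lceil\theta^3\kappa/\chi^2\rceil,\qquad T=\theta/L,\qquad d=5L .
$$
Either $L=1$ or $L\le2c_1^2\theta$, so $T\ge2$. Moreover, $L\le\theta\le\chi$ and $\nu L^2\le c_1^2$.

Let
$$
M_k=\begin{pmatrix}0&A_k^T\\A_k&0\end{pmatrix}.
$$
Step $j$ starts at stage $t=jd$. Put $\lambda_j^\circ=\lambda_t^*$, and let $B_j$ be the upper right block of $h(M_{t+3L})$. Since $h$ is odd, the diagonal blocks vanish, and the singular values of $B_j$ are the images under $h$ of those of $A_{t+3L}$. By Lemma 2, (5) holds with
$$
\varsigma=cL/\chi,\qquad \delta=C\nu L^2,\qquad \bar\sigma=5L\sigma .
$$

The step has three phases. Whenever (14) is used, it runs with the current matrices $M_k$.

- During $L$ stages, form the average $\bar e$ of the vectors $A_k^T(\hat\lambda_j+v_j)+g_k$.
- During the next $2L$ stages, compute $e_j$, the first block of $\mathcal Q(\bar e,0)$.
- During the last $2L$ stages, for $e=e_j$ and $e=e_{j-1}$, query $A_{t+3L}e$. Then compute $P_j(e)$, the second block of $\mathcal Q(0,A_{t+3L}e)$.

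Afterwards, apply (7)–(8).

The bound on $P_j$ in (6) follows from (15). To check the bound on $e_j$, let $\bar\lambda^*$ be the average of $\lambda_k^*$ over the first phase. Then
$$
\bar e=A_{t+3L}^T(\hat\lambda_j+v_j-\bar\lambda^*)+\bar n,
$$
where
$$
\|\bar n\|\le3L\nu\big(\|y_j+v_j\|+L\sigma\big)+\frac1L\sum_{k=t}^{t+L-1}\|n_k\| .
$$
Apply (15) to the first summand of $\bar e$, and the bound $\|\mathcal Q\|\le CL$ to the second. This gives (6) with
$$
\omega_j^2\le CL^2\sigma^2+CL\sum_{k=t}^{t+L-1}\|n_k\|^2 .
$$

By the choice of $L$, we have $\varsigma^2T^3\le\theta^3/(L\chi^2)\le1$. By (17),
$$
\delta^2T/\varsigma^2\le C\nu^2\chi^2\theta L\le C(\theta\chi^2\nu^2+\theta^4\kappa\nu^2)\le\epsilon^2
$$
when $c_1$ is small enough. Lemma 1 therefore applies, and its rate $\beta$ is comparable to $L/\Theta$. The coefficient of the noise energy is
$$
CT^2L=C\theta^2/L\le C\chi^2/(\theta\kappa)\le C\Theta/\kappa .
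$$
Since $T^2\le1/\beta$, the terms containing $\sigma$ total at most $CL\Theta\sigma^2$. This proves (16). The bound on $U_0$ follows from $T\le\chi$. ∎

The two drift terms in (4) come from the two summands in the bound on $\delta^2T/\varsigma^2$. The first is present even when $L=1$. The second is the cost of lengthening the steps to average out the noise.

## 4. ERS design for the primal–dual pair

**Proof of Theorem 1 i).** We work with the equivalent weight $\rho=C_0\Theta/\kappa\ge1$, where $C_0$ is a large absolute constant, and measure $\sigma$ with this weight. In the variable $u=(\rho x,\lambda)$, define the residual
$$
F_k(u)=\big(\nabla f_k(x)+A_k^T\lambda,\ \rho(b_k-A_kx)\big).
$$
It is 2-Lipschitz and vanishes at $u_k^*=(\rho x_k^*,\lambda_k^*)$. Its part involving $A_k$ is skew-symmetric. Hence cocoercivity and strong convexity give
$$
\langle F_k(u),u-u_k^*\rangle\ge\rho\max\Big\{\|\nabla f_k(x)-\nabla f_k(x_k^*)\|^2,\ \kappa^{-1}\|x-x_k^*\|^2\Big\}. \tag{18}
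$$

Divide the stages into epochs of length $J$, a multiple of $d$. Within an epoch, run the extragradient recursion
$$
w_k=u_k-\tfrac14F_k(u_k),\qquad u_{k+1}=u_k-\tfrac14F_k(w_k).
$$
Write $u_k=(\rho\tilde x_k,\tilde\lambda_k)$. In parallel, feed the network of Lemma 3 with $g_k=\nabla f_k(\tilde x_k)$, so that
$$
n_k=\nabla f_k(\tilde x_k)-\nabla f_k(x_k^*).
$$
That network is never restarted.

The first epoch starts from $0$. Each later epoch starts from the pair consisting of the average of $\tilde x_k$ over the preceding epoch and the current estimate $\hat\lambda$. The output during an epoch is its starting pair.

Put
$$
D_k=\tfrac12\langle F_k(w_k),w_k-u_k^*\rangle+\tfrac34\|w_k-u_k\|^2.
$$
Since $\|u_{k+1}-w_k\|\le\frac12\|w_k-u_k\|$, expansion of the square gives
$$
\|u_{k+1}-u_k^*\|^2\le\|u_k-u_k^*\|^2-D_k .
$$
If an epoch starts with error $R$, all its errors are therefore at most $R+J\sigma$. Summing over the epoch,
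$$
\sum_kD_k\le R^2+2J\sigma(R+J\sigma)\le3(R^2+J^2\sigma^2). \tag{19}
$$
Applying (18) at $w_k$ and using the triangle inequality, we also obtain
$$
\rho\|n_k\|^2\le CD_k,\qquad \rho^2\|\tilde x_k-x_k^*\|^2\le C\rho\kappa D_k. \tag{20}
$$

At the start of an epoch, let $X$ be $\rho^2$ times the squared primal error, let $U$ be the quantity in Lemma 3, and put $Z=X+U\ge R^2$. By (16), (19) and (20), the corresponding values at the start of the next epoch satisfy
$$
\begin{aligned}
X^+&\le\frac{C\rho\kappa}J(Z+J^2\sigma^2)+2J^2\sigma^2,\\
U^+&\le e^{-cJ/\Theta}U+\frac C{C_0}(Z+J^2\sigma^2)+CJ\Theta\sigma^2 .
\end{aligned}
$$
First choose $C_0$ large. Then choose $J$ between $C_1\Theta$ and $(C_1+5)\Theta$, with $C_1$ large. This gives
$$
Z^+\le\tfrac12Z+C\Theta^2\sigma^2 .
$$
Initially $Z\le C\chi^2\|z_0^*\|_\rho^2$, and the solution moves by at most $J\sigma$ during an epoch. The stated bound follows.

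The extragradient recursion uses one query pair per round, and the multiplier network uses two. All recursions and averages store a bounded number of vectors. ∎

## 5. Limits of inverse-free designs

### 5.1. Chains

Fix a horizon $K$. In the instances below, $\lambda\in\mathbb R^N$, $x\in\mathbb R^N\times\mathbb R^N$ and $b_k=0$. The data are frozen after index $K$. Let $\mathbf u_1,\dots,\mathbf u_N$ be the standard basis, with $N\ge K+2$, and let $\mathcal E_i$ be the span of its first $i$ vectors.

Call a QP a *chain* if the following holds for each tick $k<K$ and each data index $j$ available at that tick. Both blocks of $c_j$ lie in $\mathcal E_{k+2}$, and every $N\times N$ block of $G_j$, $A_j$ and $A_j^T$ maps $\mathcal E_{k+1}$ into $\mathcal E_{k+2}$.

Write $[v]_k$ for the vector obtained from $v$ by setting the coordinates $i\le k+1$ to zero in each block.

**Lemma 4.** *Given a network and a chain in $\mathcal P(\kappa,\chi,\nu)$, there is a QP in the same class whose solutions are the images of those of the chain under a fixed blockwise isometry. On this QP, the primal and dual errors at tick $K$ are at least $\|[x_K^*]_K\|$ and $\|[\lambda_K^*]_K\|$, computed in the chain.*

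**Proof.** Let the width be $p$. For an isometry $\Phi:\mathbb R^N\to\mathbb R^{N+3(p+1)(K+1)}$, transport the chain by applying $\Phi$ in each block. On the orthogonal complement, use $G=I$, $A=[0,I]$ and zero linear terms. This direct sum belongs to the same class.

We choose the columns of $\Phi$ while the network runs. At tick $k$, the first $k+1$ columns have been fixed. After the network announces its queries and output, choose column $k+2$ orthogonal to the earlier columns and to every block of every vector announced so far. After the output at tick $K$, complete $\Phi$ in the same way.

Every block $v$ announced at tick $k$ then has $\Phi^Tv\in\mathcal E_{k+1}$. By the chain property, the answers at tick $k<K$ depend only on the first $k+2$ columns, so the construction is consistent. The output at tick $K$ is orthogonal to all columns of index greater than $K+1$, which gives the error bounds. ∎

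### 5.2. Slowly moving constraints

For $0<\gamma\le1/2$, put $q=1-\gamma$ and $g=(q^i)_{i=1}^N$. Define
$$
(Dv)_i=(v_{i+1}-qv_i)/4\quad(i<N),\qquad (Dv)_N=0 .
$$
Then $\|D\|\le1/2$ and $Dg=0$. We always take $N$ sufficiently large in terms of all other parameters. In particular, for $k\le K$, the numbers $t_k=\|[g]_k\|^2$ satisfy
$$
\frac{g_{k+2}^2}{4\gamma}\le t_k\le\frac{g_{k+2}^2}\gamma,\qquad \sqrt{t_k}\ge\tfrac14e^{-2\gamma k}\|g\|. \tag{21}
$$

For integers $1\le L\le T\le1/\gamma$, define
$$
(a_k)_i=\min\Big\{1,\frac{(i-k-1)_+}L\Big\}\,g_i,\qquad W_k=I-\frac{a_ka_k^T}{\langle a_k,g\rangle}. \tag{22}
$$
Thus $a_k$ is the undiscovered part of $g$, with its edge smoothed over $L$ coordinates. We have $0\preceq W_k\preceq I$, and $W_k$ is the identity on $\mathcal E_{k+1}$.

**Lemma 5.** *The matrices $A_k=[D,\ W_k/(2T)]$ satisfy $\|A_k\|\le1$ and*
$$
\|A_k^Tv\|^2\ge\frac{c\gamma}T\|v\|^2,\qquad \|A_{k+1}-A_k\|\le\frac CT\sqrt{\frac\gamma L}.
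$$
*Moreover, $\|[W_kg]_k\|^2\le4(L-1)\gamma t_k$.*

**Proof.** The bound on $\|A_k\|$ is immediate. Put $m=k+1$ and $w=W_kv$, so that $v=w+\alpha a_k$ for a scalar $\alpha$. Extend $v$, $w$ and $D^Tv$ by zero to nonpositive indices. For $i<N$,
$$
q^{i-1-m}v_{i-1}-q^{i-m}v_i=4q^{i-1-m}(D^Tv)_i .
$$
Powers of $q$ with exponent at most $2T$ in absolute value lie between two absolute constants.

Take $m-T<i\le m$ and $i'=i+2T$. Then $v_i=w_i$ and $v_{i'}=w_{i'}+\alpha g_{i'}$. Summing the identity from $i+1$ to $i'$ and applying the Cauchy–Schwarz inequality gives
$$
\alpha^2g_m^2\le C\big(T\|D^Tv\|^2+w_i^2+w_{i'}^2\big).
$$
Averaging over the $T$ values of $i$ gives $\alpha^2g_m^2\le CT\|A_k^Tv\|^2$. Since $\|a_k\|^2\le g_m^2/\gamma$ and $T\le1/\gamma$,
$$
\|v\|^2\le C(T^2+T/\gamma)\|A_k^Tv\|^2\le C(T/\gamma)\|A_k^Tv\|^2 .
$$

Next,
$$
\|a_{k+1}-a_k\|^2\le g_m^2/L,\qquad |\langle a_{k+1}-a_k,g\rangle|\le g_m^2.
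$$
Both $\|a_k\|^2$ and $\langle a_k,g\rangle$ are comparable to $g_m^2/\gamma$. Hence
$$
\|W_{k+1}-W_k\|\le C\big(\sqrt{\gamma/L}+\gamma\big)\le C\sqrt{\gamma/L}.
$$

Finally, $W_kg=g-a_k$. So $[W_kg]_k$ has at most $L-1$ nonzero entries, each between $0$ and $g_{k+2}$. The last claim now follows from (21). ∎

### 5.3. Objectives that conceal the motion

A longer edge makes the constraints move more slowly. However, $A_k^Tg$ then has larger entries in undiscovered coordinates, and $c_k$ would reveal them. The next lemma cancels these entries by means of the objective.

**Lemma 6.** *Let $\kappa\ge64$ and $A_k=[D,Y_k]$, where $Y_k$ is symmetric and acts on $\mathcal E_{k+1}$ as a multiple of the identity. Suppose that*
$$
\|[Y_kg]_k\|^2\le\kappa\gamma^2t_k/64. \tag{23}
$$
*Then there are matrices $\kappa^{-1}I\preceq G_k\preceq I$ and vectors $c_k$ that make the QP a chain for the queries (2), with the constant solution*
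$$
x^*=-\tfrac{\kappa\gamma}4(g,0),\qquad \lambda^*=g .
$$

**Proof.** Clearly $A_kx^*=0$. For $1<i<N$, we have $(D^Tg)_i=\gamma'g_i$, where
$$
\gamma'=(q^{-1}-q)/4\in[\gamma/2,\,3\gamma/4].
$$
The last entry of $D^Tg$ is $g_{N-1}/4\ge\gamma'g_N$, and it tends to zero as $N$ grows.

Put $x=[x^*]_k$ and $y=-[A_k^Tg]_k$. Then
$$
\langle y,x\rangle\ge\frac{\kappa\gamma^2t_k}8,\qquad \frac{\|x\|^2}\kappa=\frac{\kappa\gamma^2t_k}{16},\qquad \|y\|^2\le\gamma^2t_k+\frac{\kappa\gamma^2t_k}{64}\le\frac{\kappa\gamma^2t_k}{32}.
$$
Hence $w=y-x/\kappa$ satisfies $\langle w,x\rangle>0$ and $\|w\|^2\le\|y\|^2\le\frac12\langle w,x\rangle$. Define
$$
G_k=\kappa^{-1}I+\frac{ww^T}{\langle w,x\rangle},\qquad c_k=-G_kx^*-A_k^Tg .
$$
The spectral bounds and the optimality conditions hold. Also $[G_kx^*]_k=y$, so $[c_k]_k=0$.

The vector $w$ vanishes in the first $k+1$ coordinates of each block. Thus every block of $G_k$, $A_k$ and $A_k^T$ maps $\mathcal E_i$ into $\mathcal E_{i+1}$ for $i\le k+1$. Together with $[c_k]_k=0$, this gives the chain property for both data indices in (2). ∎

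**Proof of Theorem 1 ii) and iii).** We construct a chain for each of the three terms of (4). In each case, every block of the solution is a multiple of $g$.

a) *The term $\kappa$.* Take $L=T=1$ in (22), so that $W_k$ is an orthogonal projection. Set
$$
A_k=[0,I],\qquad G_k=\operatorname{diag}\big(D^TD+\tfrac12W_k,\ I\big),
$$
with $x^*=(g,0)$, $\lambda^*=0$ and $c_k=-G_kx^*$. This is a chain, because $D^TD$ is tridiagonal and $[W_kg]_k=0$.

If $v=w+\alpha a_k$ with $w=W_kv$, then
$$
\alpha g_{k+2}=4(Dv)_{k+1}-w_{k+2}+qw_{k+1}.
$$
Therefore $\|v\|^2\le C\gamma^{-1}(\|Dv\|^2+\|w\|^2)$, and $c\gamma I\preceq G_k\preceq I$. We may take $\gamma=C/\kappa$, which is at most $1/2$ when $\kappa_0$ is large.

b) *The term $\sqrt\kappa\,\chi$.* If $\chi<2$, case a) covers this term. Otherwise take $Y_k=I/\chi$ and $\gamma=8/(\sqrt\kappa\,\chi)$. The matrix $[D,Y_k]$ is constant and admissible, and (23) holds. Lemma 6 supplies the chain.

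c) *The third term.* Denote this term by $\Theta_3$. We may assume that $\Theta_3\ge C_4\sqrt\kappa\,\chi$, since otherwise the preceding cases cover it. Choose
$$
T=\lceil C_3\chi^2/\Theta_3\rceil,\qquad \gamma=C_2T/\chi^2,\qquad L=1+\lfloor\kappa\gamma T^2/64\rfloor,
$$
where $C_2,C_3,C_4$ are large absolute constants, chosen in this order.

Since $T\le2C_3\chi/(C_4\sqrt\kappa)$, we have $\kappa\gamma T\le1$. Thus $\gamma\le1/2$ and $L\le T\le1/\gamma$. For large $C_2$, Lemma 5 gives $\|A_k^Tv\|\ge\|v\|/\chi$. It also gives (23) for $Y_k=W_k/(2T)$, and
$$
\|A_{k+1}-A_k\|\le\frac{C\sqrt{C_2}}{\chi\sqrt{TL}}\le C\sqrt{C_2}\,\min\Big\{\frac1{\chi\sqrt T},\ \frac1{\sqrt\kappa\,T^2}\Big\}.
$$
By the choice of $T$, at least one of
$$
T\ge\frac{C_3}{2\chi^2\nu^2},\qquad T\ge\frac{C_3}{2\kappa^{1/4}\nu^{1/2}}
$$
holds. The drift is therefore at most $\nu$ when $C_3$ is large. Lemma 6 supplies a chain with $\gamma\le C/\Theta_3$.

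One of these constructions has $\gamma\le C/\Theta$, and its value of $\gamma$ does not depend on $K$. Lemma 4 and (21) prove ii).

For iii), take $K=\lceil1/\gamma\rceil$ and multiply $c_k$ by $\sigma\min\{k,K\}/\|z^*\|_\rho$. The result is still a chain. Its solution starts at $0$, satisfies (3), and has norm $\sigma K$ at index $K$. Lemma 4 and (21) give an error of at least $c\sigma K\ge c\,\Theta\sigma$. ∎

## 6. ERS redesign: Networks without derivative information

In Theorem 1, the time constant stays finite however fast the constraints move. This depends on the derivative information, as the next result shows.

**Theorem 2.** *Let $\kappa\ge2$ and $\chi\ge1$.*

*i) If $\nu\chi<\sqrt2$, there are a derivative-free network of width 2 and a finite $\tau=\tau(\kappa,\chi,\nu)$ such that*
$$
\|z_k-z^*\|\le Ce^{-k/\tau}\|z^*\|
$$
*on every problem in $\mathcal P(\kappa,\chi,\nu)$ with a constant solution.*

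*ii) If $\nu\chi\ge\sqrt2$, then for every derivative-free network and every $K\ge1$ there is a QP in $\mathcal P(\kappa,\chi,\nu)$ with a constant solution, satisfying $\|x^*\|\le\|\lambda^*\|=1$, on which*
$$
\|\lambda_K-\lambda^*\|\ge1,\qquad \|x_K-x^*\|\ge\frac1{\chi\sqrt{K+1}} .
$$

**Proof.** i) Put $\beta=1-\nu^2\chi^2/2$ and $e_k=\nabla f_k(x_k)+A_k^T\lambda_k$. Start from $z_0=0$ and $e_{-1}=0$. With a step size $0<\eta\le1$, iterate
$$
x_{k+1}=x_k-\eta e_k,\qquad \lambda_{k+1}=\lambda_k+\eta(A_kx_k-b_k)-\eta\beta A_ke_{k-1}.
$$
For $k\ge2$, write
$$
y=\lambda_k-\lambda^*,\quad n_k=\nabla f_k(x_k)-\nabla f_k(x^*),\quad Z_k=\|z_k-z^*\|^2,
$$
and put $\Sigma_k=Z_k+Z_{k-1}+Z_{k-2}$. Since $\|\lambda_k-\lambda_{k-1}\|\le C\eta\sqrt{\Sigma_k}$,
$$
Z_{k+1}-Z_k\le-2\eta\langle n_k,x_k-x^*\rangle-2\eta\beta\langle A_k^Ty,\ A_{k-1}^Ty+n_{k-1}\rangle+C\eta^2\Sigma_k .
$$
Polarization gives
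$$
\begin{aligned}
2\langle A_k^Ty,A_{k-1}^Ty\rangle&\ge\|A_k^Ty\|^2+\|A_{k-1}^Ty\|^2-\nu^2\|y\|^2\\
&\ge\beta\big(\|A_k^Ty\|^2+\|A_{k-1}^Ty\|^2\big).
\end{aligned}
$$
We also have
$$
\begin{aligned}
2\beta|\langle A_k^Ty,n_{k-1}\rangle|&\le\beta^2\|A_k^Ty\|^2+\|n_{k-1}\|^2,\\
2\langle n_k,x_k-x^*\rangle&\ge\|n_k\|^2+\kappa^{-1}\|x_k-x^*\|^2 .
\end{aligned}
$$
Let $\mu=\min\{1/\kappa,\ \beta^2/\chi^2\}$ and
$$
V_k=Z_k+\eta\|n_{k-1}\|^2+\eta\mu\big(\tfrac12Z_{k-1}+\tfrac14Z_{k-2}\big).
$$
The preceding inequalities give $V_{k+1}-V_k\le-(\eta\mu/4-C\eta^2)\Sigma_k$. Also $V_k\le2\Sigma_k$ and $V_2\le CZ_0$. Choosing $\eta=c\mu$ proves i).

ii) Take $N=2K+3$. For $k\le K$, put
$$
l_k=N-k-2,\qquad m_k=\sqrt{l_k(l_k+1)},\qquad v_k=\frac1{m_k}\Big(l_k\mathbf u_{k+2}-\sum_{i>k+2}\mathbf u_i\Big).
$$
The vectors $v_k$ are orthonormal. Each $v_k$ is orthogonal to $\mathcal E_{k+1}$ and to the all-ones vector $\mathbf 1$. Define
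$$
A_k=\chi^{-1}\big[I-\mathbf u_N\mathbf u_N^T,\ \mathbf u_Nv_k^T\big],\qquad G_k=\frac{m_K}{m_k}I,
$$
$$
x^*=\frac{(0,\mathbf 1)}{\chi m_K},\qquad \lambda^*=\mathbf u_N,\qquad c_k=-G_kx^*-A_k^T\lambda^* .
$$
Then $\chi A_k^T$ is an isometry, and $\|A_{k+1}-A_k\|=\sqrt2/\chi\le\nu$ for $k<K$. Also $\frac12I\preceq G_k\preceq I$, $A_kx^*=0$ and $\|x^*\|\le1$.

The coordinates $i>k+2$ cancel in $c_k$, and every block of $G_k$, $A_k$ and $A_k^T$ preserves $\mathcal E_{k+1}$. Hence this QP is a chain for derivative-free networks. Lemma 4 gives a dual error of at least $1$ and a primal error of at least
$$
\frac{\sqrt{K+2}}{\chi m_K}=\frac1{\chi\sqrt{K+1}}.\qquad∎
$$

The threshold has a geometric meaning. At $\nu\chi=\sqrt2$, the image of the multiplier error under $A_k^T$ can turn through a right angle in one tick. A residual measured at one tick may then be useless at the next.

## 7. Conclusion

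We have determined the optimal settling time and the optimal weighted tracking error, up to absolute constants, for smooth strongly convex programs with moving equality constraints. The results apply to deterministic inverse-free networks, in the worst case over the dimension, with $\kappa\ge\kappa_0$. Both quantities are governed by the single number $\Theta$ in (4). An explicit network of width 3 attains the bounds, and no choice of rectifying action or larger fixed width improves their order. For $\kappa\ge2$, derivative information is necessary for dimension-free exponential convergence exactly when $\nu\chi\ge\sqrt2$.

The hard instances have a dimension that grows with the width and the horizon. Fixed dimension, randomized networks and inequality constraints are not covered.
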